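# EXPONENTIALLY LONG TRANSIENTS OF THE FACTORIZATION UPDATE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factorization update algorithm, when protected against breakdown, converges globally and Q-superlinearly on nonsingular linear systems whose triangular factors fit the prescribed pattern. We ask how many of its steps can fail to halve the residual. We bound this number in terms of the Frobenius error $\delta$ of the initial factors, and show that the bound is sharp for the identity matrix: with unrelaxed updates and $\delta$ large, the worst case over all dimensions is $\Theta(e^{\delta^2})$. Accurate initial factors do not prevent exponential behaviour. For every $\varepsilon\in(0,1)$ and all large $n$, we construct a sparsity pattern and initial factors, within $\varepsilon$ of the exact ones in the spectral norm, for which the residual grows geometrically during $\exp(c\varepsilon^2n)$ steps.

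## §1. Introduction

For a system of equations $F(x)=0$, $F:R^n\to R^n$, Johnson and Austria [2] proposed to approximate the Jacobian by $H^{-1}U$, with $H$ unit lower triangular and $U$ upper triangular, and to apply secant updates directly to $H$ and $U$. Bai and Wang [1] studied a sparse version, the factorization update algorithm. They proved that, with a safeguard for the pivots, it converges Q-superlinearly from arbitrary initial data when

$$F(x)=Ax-b,\qquad A\ \text{nonsingular},\qquad H^*A=U^*, \tag{1.1}$$

where $H^*,U^*$ are triangular factors of the prescribed pattern. Their theorem parallels those of Moré and Trangenstein [4] for Broyden's method and of Marwil [5] for Schubert's method. It does not say when the fast convergence begins.

Call step $k$ *slow* if $\|F(x^{(k+1)})\|>\frac12\|F(x^{(k)})\|$. On a linear system, Broyden's method ends within $2n$ steps if it is well defined (Gay [3]). Schubert's method has at most $9\|A^{-1}\|^2\|B_0-A\|_F^2$ slow steps, by the standard argument recalled in §3. The closest earlier negative result is Powell's [6]: on a quadratic, the DFP method with unit steps can need a number of steps comparable with the error of its initial matrix. The explicit estimates in [7, 8] bound the start of the superlinear phase of classical updates polynomially in the problem parameters. The recent counterexamples in [9, 10] concern limiting behaviour on nonquadratic functions.

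In this paper we show that updating the factors leads to an exponential worst case. Let $\delta$ bound the Frobenius error of the initial factors.

* In §3 we bound the number of slow steps for every system (1.1) and every pattern. For $A=I$ and unrelaxed updates, there are at most $52(1+\delta^2/n)^n$.
* In §4 we show that for $A=I$, $n\ge3$ and $\delta\ge\delta_0$, the original dense algorithm of [2] can take $c(1+\delta^2/n)^{n-2}$ consecutive slow steps.
* In §5 we show that for $A=I$, large $n$ and a suitable pattern, the safeguarded algorithm of [1] can take $\exp(c\varepsilon^2n)$ slow steps although $\|H_0-I\|,\|U_0-I\|\le\varepsilon$. The order $\varepsilon^2n$ of the exponent is optimal.

We know of no earlier example in which a globally convergent least-change secant method needs exponentially many steps on a well-conditioned linear system with a well-conditioned start. All results are worst-case statements in exact arithmetic.

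We now state the algorithm. A *pattern* consists of index sets $S_i\subset\{1,\dots,n\}$ with $i\in S_i$. Row $i$ of each factor must vanish outside $S_i$. Given $x^{(0)},H_0,U_0$, put

$$U_ks^{(k)}=-H_kF(x^{(k)}),\qquad x^{(k+1)}=x^{(k)}+s^{(k)}, \tag{1.2}$$

$$y_k=F(x^{(k+1)})-F(x^{(k)}),\qquad r_k=H_ky_k-U_ks^{(k)}=H_kF(x^{(k+1)}).$$

Let $v_k(i)$ be the vector that vanishes outside $S_i$ and whose component $j\in S_i$ is that of $y_k$ for $j<i$ and that of $s^{(k)}$ for $j\ge i$. Since $H-U$ determines both factors, the update can be written as

$$H_{k+1}-U_{k+1}=H_k-U_k-\sum_{i=1}^n\theta_i^k\,\frac{e_i^Tr_k}{\|v_k(i)\|^2}\,e_iv_k(i)^T, \tag{1.3}$$

where terms with $v_k(i)=0$ are omitted.

A *run* is a sequence (1.2)–(1.3) with every $U_k$ nonsingular and $0<\hat\theta\le\theta_i^k\le1$. It is *unrelaxed* if all $\theta_i^k=1$. The *safeguard* of [1, Theorem 4.2] has a parameter $\sigma\in(0,1)$. It takes $\theta_i^k=1$ whenever this multiplies the pivot $(U_k)_{ii}$ by a factor of modulus at least $\sigma^{1/n}$. From any nonsingular $U_0$ it produces a run with $\hat\theta=(1-\sigma^{1/n})/2$.

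The error of the factors is $E_k=(H_k-H^*)-(U_k-U^*)$, and $E_k(i)$ denotes its $i$-th row, written as a column vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive absolute constants, which may change from line to line.

## §2. Preliminaries

The first lemma is the classical determinant bound for the smallest singular value.

**Lemma 2.1.** *If $K$ is unit lower triangular of order $n$ and $\|K-I\|_F^2\le\psi$, then $\|K^{-1}\|^2\le e(1+\psi/n)^{n-1}$.*

*Proof.* We may assume $n\ge2$. The squared singular values of $K$ have product $1$ and sum at most $n+\psi$. Hence $\|K^{-1}\|^2$ is the product of the largest $n-1$ of them, which is at most $((n+\psi)/(n-1))^{n-1}$. ∎

Our examples have $F(x)=x$, $H^*=U^*=I$ and $\theta_i^k=1$. A *state* is then a pair $(x,E)$, with

$$H=I+E_L,\qquad U=I-E_U,$$

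where $E_L$ is the strictly lower triangular part of $E$ and $E_U=E-E_L$. The vector $v(i)$ is the restriction of $s$ to $S_i$. With $s=x_+-x$, equations (1.2)–(1.3) become

$$Hx_+=Es,\qquad E_+(i)=E(i)-\frac{\langle E(i),s\rangle}{\|v(i)\|^2}\,v(i). \tag{2.1}$$

We call $(x,E)\to(x_+,E_+)$ a *formal step* if (2.1) holds. If $U$ is nonsingular, it is the step taken by the algorithm.

**Lemma 2.2.** *Let $(x,E)$ be a state and let $Es=0$. For $\lambda\in R^n$ put*

$$E_-(i)=E(i)+\lambda_iv(i),\qquad D_i=\|v(i)\|^2-\sum_{j\in S_i,\ j<i}s_jx_j.$$

*Then $(x-s,E_-)\to(x,E)$ is a formal step if and only if*

$$(Hx)_i=\lambda_iD_i,\qquad 1\le i\le n. \tag{2.2}$$

*Every formal step ending at $(x,E)$ has this form.*

*Proof.* The update projects row $i$ orthogonally onto $v(i)^\perp$. Thus it maps $E_-$ to $E$, and every predecessor of $E$ has the stated form. Moreover,

$$(E_-s)_i=\lambda_i\|v(i)\|^2,\qquad (H_-x)_i=(Hx)_i+\lambda_i(\|v(i)\|^2-D_i).$$

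So $H_-x=E_-s$ is equivalent to (2.2). ∎

We shall follow periodic orbits of a normalized iteration. Normalized dynamics are also used for lower bounds in [11]. The tool we need is a finite-interval form of the Lyapunov–Perron method.

**Lemma 2.3.** *Let $\Phi$ be a $C^2$ map near a fixed point $X_*\in R^q$. There is $c_\Phi>0$ with the following property. Let $T\ge1$ and $0<\rho\le c_\Phi T^{-q}$, and let $B$ be the closed ball of radius $\rho$ about $X_*$. If $f_k:B^{k+1}\to R^q$ are continuous and $\|f_k\|\le\rho^2$, then there are $X_0,\dots,X_T\in B$ with*

$$X_{k+1}=\Phi(X_k)+f_k(X_0,\dots,X_k),\qquad 0\le k<T.$$

*If $\Phi'(X_*)$ has no eigenvalue of modulus one, then $\rho\le c_\Phi$ suffices for every $T$.*

*Proof.* Take $X_*=0$ and $M=\Phi'(0)$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues of modulus at most one. Given $(X_k)\in B^{T+1}$, put $g_j=\Phi(X_j)-MX_j+f_j$ and

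$$X_k'=\sum_{j<k}M^{k-1-j}\Pi g_j-\sum_{j=k}^{T-1}M^{k-1-j}(I-\Pi)g_j,$$

where negative powers are taken on the range of $I-\Pi$. Then $X'_{k+1}=MX_k'+g_k$.

With constants depending on $\Phi$, we have $\|g_j\|\le C\rho^2$ and $\|M^j\Pi\|\le C(1+j)^{q-1}$, and the negative powers decay geometrically. Hence $\|X_k'\|\le CT^q\rho^2\le\rho$. If no eigenvalue has modulus one, $M^j\Pi$ also decays geometrically, and the factor $T^q$ is absent. Brouwer's theorem gives a fixed point of $(X_k)\mapsto(X_k')$, which is the required sequence. ∎

## §3. An Upper Bound for the Linear System of Equations

**Theorem 3.1.** *Let $F$ satisfy (1.1), and put $a_1=\|(H^*)^{-1}\|$, $a_2=1+\|A^{-1}\|^2$. A run with $\|E_0\|_F\le\delta$ has at most*

$$\frac{26a_2}{\hat\theta}\left[\Big(1+\frac{a_1^2\delta^2}{n}\Big)^n-1\right]$$

*slow steps.*

*Proof.* Steps with $F(x^{(k)})=0$ are not slow, so suppose $y_k\ne0$. Since $H^*y_k=U^*s^{(k)}$, we have $e_i^Tr_k=\langle E_k(i),v_k(i)\rangle$. Also $\|v_k(i)\|^2\le a_2\|y_k\|^2$. As in [1], the update therefore gives

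$$\|E_k\|_F^2-\|E_{k+1}\|_F^2=\sum_i\theta_i^k(2-\theta_i^k)\frac{(e_i^Tr_k)^2}{\|v_k(i)\|^2}\ge\frac{\hat\theta\,\|r_k\|^2}{a_2\|y_k\|^2}. \tag{3.1}$$

Put $\psi_k=a_1^2\|E_k\|_F^2$ and $W(\psi)=(1+\psi/n)^n$. Lemma 2.1, applied to $H_k(H^*)^{-1}$, gives $\|H_k^{-1}\|^2\le ea_1^2W'(\psi_k)$. In a slow step,

$$\|y_k\|<3\|F(x^{(k+1)})\|\le3\|H_k^{-1}\|\,\|r_k\|.$$

Hence (3.1) yields

$$\psi_k-\psi_{k+1}\ge\frac{\omega}{W'(\psi_k)},\qquad \omega=\frac{\hat\theta}{9ea_2}\le\frac1{9e}.$$

On $[0,\infty)$ we have $W'\ge1$ and $0\le(\log W')'\le1$. Thus $W'\ge e^{-\omega}W'(\psi_k)$ on the interval of length $\omega/W'(\psi_k)$ ending at $\psi_k$. Every slow step therefore lowers $W(\psi_k)$ by at least $\omega e^{-\omega}\ge\hat\theta/(26a_2)$. No step raises it, and $W\ge1$. ∎

For Schubert's unrelaxed update, the corresponding inequality is

$$\|B_k-A\|_F^2-\|B_{k+1}-A\|_F^2\ge\|F(x^{(k+1)})\|^2/\|s^{(k)}\|^2,$$

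which gives the quadratic bound quoted in §1. In (3.1) the residual is seen only through $H_k$, which can be exponentially ill-conditioned. The next two sections show that the algorithm can stay in such a state for exponentially many steps.

## §4. Sharpness for the Dense Algorithm

**Theorem 4.1.** *There are constants $c,\delta_0>0$ with the following property. Let $n\ge3$, $\delta\ge\delta_0$, $F(x)=x$, and $S_i=\{1,\dots,n\}$ for all $i$. Then there are an unrelaxed run with $\|E_0\|_F\le\delta$ and an integer $T\ge c(1+\delta^2/n)^{n-2}$ such that*

$$\|x^{(k)}\|>\tfrac45\|x^{(k-1)}\|,\qquad \|x^{(k)}\|>2^{\lfloor k/3\rfloor}\|x^{(0)}\|,\qquad 1\le k\le T. \tag{4.1}$$

*Proof.* We first construct a sequence of formal steps with singular $U$, and then perturb it into a run.

a) *An invariant family.* Put $m=n-1$. Let $z=(z_1,\dots,z_m,0)^T$, with $z_1=1$ and $z_2,\dots,z_m>0$. Write $Z_i=\sum_{j<i}z_j^2$ and $G=Z_n=\|z\|^2$. Consider the states

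$$x=p(z+\tau e_n),\qquad E(1)=E(n)=d\Big(e_n-\frac tG z\Big),$$

$$E(i)=\frac{z_i}{z_m}e_m-\frac{z_i}{Z_i}\sum_{j<i}z_je_j\qquad(2\le i\le m), \tag{4.2}$$

with scalar parameters $p\neq0$, $\tau$, $t$, $d$. The pivot $U_{mm}$ is zero. Each other pivot equals $1+dt/G$, $1$ or $1-d$.

We seek a formal step with $x_+=\mu p(z+\tau_+e_n)$. Then

$$s=p(\mu-1)(z+t_+e_n),\qquad t_+=\frac{\mu\tau_+-\tau}{\mu-1}.$$

Rows $2,\dots,m$ of $H$, $U$ and $E$ annihilate $z$ and $e_n$. These rows of $Hx_+=Es$ therefore hold automatically, and these rows of $E$ are not changed. Rows $1$ and $n$ read

$$\mu=\mu(\tau_+-dt)=d\,[\mu\tau_+-\tau-t(\mu-1)].$$

With $\kappa=d/(d-1)$ and $u=\tau-dt$, they are solved by

$$\tau_+=\tau-u+1,\qquad \mu=1-\frac{1-\kappa u}{\tau_+},\qquad dt_+=-\frac{\kappa u\,\tau_+}{1-\kappa u}. \tag{4.3}$$

Projecting $E(1)=E(n)$ onto $s^\perp$ gives a state of the form (4.2) again, with parameters $\mu p,\tau_+,t_+,d_+$, where

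$$d_+=d\,\frac{G+tt_+}{G+t_+^2},\qquad u_+=\tau_+-d_+t_+. \tag{4.4}$$

This scalar recursion depends on $z$ only through $G$.

b) *A cycle of length three.* In the limit $G=\infty$, the parameter $d$ is constant, and

$$\tau_+=\tau-u+1,\qquad u_+=\frac{\tau_+}{1-\kappa u},\qquad \mu=1-\frac1{u_+}. \tag{4.5}$$

For $d=d_*=17/73$, that is, $\kappa=-17/56$, this map has the following cycle.

| $\tau$ | $u$ | $1-\kappa u$ | $\mu$ |
|---|---|---|---|
| $-63/17$ | $-21/17$ | $5/8$ | $57/40$ |
| $-25/17$ | $-40/17$ | $2/7$ | $95/112$ |
| $32/17$ | $112/17$ | $3$ | $38/21$ |

Each $\mu$ exceeds $4/5$. The first factor and the product of the first two exceed $1$, and the product of all three exceeds $2$.

Let $\Phi$ be the third iterate of (4.5), and let $X_*$ be the first point $(\tau,u)$ of the cycle. Then

$$\Phi'(X_*)=\begin{pmatrix}1&-1\\ \frac13&-\frac5{24}\end{pmatrix}\begin{pmatrix}1&-1\\ \frac72&-\frac{21}2\end{pmatrix}\begin{pmatrix}1&-1\\ \frac85&-\frac{16}{35}\end{pmatrix}.$$

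This matrix has determinant $-1$ and trace $6859/560\ne0$, so it has no eigenvalue of modulus one.

Fix a small absolute constant $\rho\le c_\Phi$, and let $B$ be the ball of Lemma 2.3. Three steps of (4.3)–(4.4) depend smoothly on $(\tau,u,d,1/G)$ near $(X_*,d_*,0)$, and change $d$ by $O(1/G)$. Given $X_0,X_1,\ldots\in B$, put $d_0=d_*$ and write the result of three steps from $(X_k,d_k)$ as $(\Phi(X_k)+f_k,\,d_{k+1})$. Then $f_k$ is continuous in $X_0,\dots,X_k$. For $k+1\le cG$, induction gives

$$|d_k-d_*|\le Ck/G,\qquad \|f_k\|\le C(k+1)/G\le\rho^2.$$

For large $G$, Lemma 2.3 therefore provides formal steps $Y_0\to Y_1\to\dots\to Y_T$, with $T\ge cG$, whose parameters stay close to the cycle. Since $\|x\|^2=p^2(G+\tau^2)$, they satisfy (4.1) if $\rho$ and $c$ are small enough and $G$ is large enough.

c) *The choice of $z$.* Put $h=(\delta^2-4)/n$. Take $z_i^2=hZ_i$ for $2\le i<m$, and $z_m^2=(1+h)Z_m$. Then

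$$G\ge(1+h)^{n-2}\ge e^{-4}(1+\delta^2/n)^{n-2},$$

because $(1+h)(1+4/n)\ge1+\delta^2/n$. Also $G\ge1+(\delta^2-4)/3$, so $G$ is large when $\delta_0$ is large. At $Y_0$,

$$\|E\|_F^2=\sum_{i=2}^m\frac{z_i^2}{Z_i}+\sum_{i=2}^m\frac{z_i^2}{z_m^2}+2d^2\Big(1+\frac{t^2}G\Big)\le[(n-2)h+1]+2+1<\delta^2.$$

For each of the $T$ formal steps, the numbers $D_i$ of Lemma 2.2 are

$$D_i=p^2(\mu-1)\big[(\mu-1)(G+t_+^2)-\mu Z_i\big].$$

They are nonzero for $i=1,2,n$, since $Z_1=0$, $Z_2=1$, $Z_n=G$, and $G$ is large. An arbitrarily small change of $Z_3,\dots,Z_m$, with $G$ fixed, makes the remaining $D_i$ nonzero in all $T$ steps. This change does not affect the scalar recursion, and it preserves $\|E\|_F<\delta$.

d) *Removal of the zero pivot.* Let $\mathcal M$ be the linear space of all states with $E(1)=E(n)$. One step of the algorithm is a rational map $\Gamma$ of $\mathcal M$ into itself, defined where $\det U\ne0$ and $x\ne0$. We construct its inverse.

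For $(x,E)\in\mathcal M$, let $w$ be the vector of signed maximal minors of the first $n-1$ rows of $E$, so that $Ew=0$. Define

$$s=\frac{x_1\sum_{j<n}w_jx_j}{(x_1-(Hx)_n)\|w\|^2}\,w,\qquad \lambda_i=\frac{(Hx)_i}{D_i},\qquad \Psi(x,E)=(x-s,\ E+\lambda s^T),$$

wherever all denominators are nonzero. The condition $\lambda_1=\lambda_n$ is equivalent to

$$(x_1-(Hx)_n)\|s\|^2=x_1\sum_{j<n}s_jx_j, \tag{4.6}$$

and $s$ is the only nonzero multiple of $w$ that satisfies it. Thus $\Psi$ is a rational map of $\mathcal M$ into itself. By Lemma 2.2, $\Psi(Y)\to Y$ is a formal step.

We claim that $\Psi$ is defined at $Y_k$, and that $\Psi(Y_k)=Y_{k-1}$, for $1\le k\le T$. Suppose that rows $2,\dots,m$ of (4.2) annihilate a vector $\zeta$. Then $\sum_{j<i}z_j\zeta_j=Z_i\zeta_m/z_m$ for $2\le i\le m$, so $\zeta\in\operatorname{span}\{z,e_n\}$. Since $d\ne0$, the matrix $E$ has rank $n-1$. Hence the step leading to $Y_k$ is a nonzero multiple of $w$. By Lemma 2.2 it satisfies (4.6), whose right side equals $p^3\mu^2(\mu-1)G\ne0$. Together with $D_i\ne0$, this proves the claim.

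Now change only the component $x_m$ of $Y_1$, by a small nonzero amount. Then $(Hx)_m\ne0$, so the $m$-th pivot of the image under $\Psi$ is $-\lambda_ms_m\ne0$. The other pivots are close to those of $Y_0$, and so are nonzero. Therefore $\Gamma\circ\Psi$ is the identity on a nonempty open subset of $\mathcal M$.

It follows that the Jacobian determinants of the rational maps $\Gamma$ and $\Psi$ vanish only on null sets. Preimages of null sets under these maps are therefore null. Hence, for almost every $Y\in\mathcal M$, all the states $\Psi^j(Y)$ and $\Gamma^j(Y)$, $j\ge0$, are defined and have nonsingular $U$.

Choose such a $Y$ close enough to $Y_T$. The algorithm started at $\Psi^T(Y)$ produces an unrelaxed run whose first $T+1$ states are as close as we wish to $Y_0,\dots,Y_T$. The strict inequalities (4.1) and $\|E_0\|_F<\delta$ persist. ∎

**Corollary 4.2.** *Let $F(x)=x$ and $\delta\ge\delta_0$. Over all dimensions, patterns and unrelaxed runs with $\|E_0\|_F\le\delta$, the largest number $N(\delta)$ of slow steps satisfies*

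$$c\,e^{\delta^2}\le N(\delta)\le52\,e^{\delta^2}.$$

*In a large fixed dimension $n$, with $\delta=\sqrt n$, the largest number lies between $c\,2^n$ and $52\cdot2^n$.*

*Proof.* Apply Theorem 3.1 with $a_1=1$, $a_2=2$, $\hat\theta=1$, and Theorem 4.1. For the first lower bound, let $n\to\infty$. ∎

## §5. Exponential Growth from Accurate Initial Factors

In §4 the initial factors are ill-conditioned, and the safeguard is not used. We now show that the sparse update can create the ill-conditioning itself, in one step, without activating the safeguard.

**Theorem 5.1.** *There are constants $c,C>0$ with the following property. Let $\varepsilon,\sigma\in(0,1)$, $n\ge n_0(\varepsilon,\sigma)$ and $F(x)=x$. There are a pattern with at most $C\varepsilon^{-2}$ positions in each row and column, initial data with*

$$x^{(0)}\ne0,\qquad \|H_0-I\|\le\varepsilon,\qquad \|U_0-I\|\le\varepsilon,$$

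*and an integer $T\ge\exp(c\varepsilon^2n)$ such that:*

a) *the safeguard selects $\theta_i^k=1$ for all $i$ and all $k<T$;*

b) *$\|x^{(k+1)}\|>\|x^{(k)}\|$ for $2\le k<T$;*

c) *$\|x^{(k)}\|\ge c\,\varepsilon^2\,2^k\|x^{(0)}\|$ for $0\le k\le T$.*

*Proof.* Let $g=2^l\ge2$ and $m=g^2$, and let $J$ be an integer much larger than $l$. These parameters are fixed at the end.

*Step 1. A weighted model of order four.* For $\alpha=1,2,3,4$, put $\beta=\beta(\alpha)=3,4,1,2$ and $\gamma=\gamma(\alpha)=4,3,2,1$, respectively. Consider $\xi\in R^4$ and $4\times4$ matrices $K$ whose row $\alpha$ is supported on $\{\alpha,\beta,\gamma\}$. With the weights

$$w_{\alpha\alpha}=1,\qquad w_{\alpha\beta}=mg^2,\qquad w_{\alpha\gamma}=m4^J,$$

define an iteration by

$$(I-K_U)\eta=-(I+K_L)\xi,\qquad \xi_+=\xi+\eta,$$

$$(K_+)_{\alpha\nu}=K_{\alpha\nu}-\frac{(K\eta)_\alpha\,w_{\alpha\nu}\eta_\nu}{w_{\alpha\alpha}\eta_\alpha^2+w_{\alpha\beta}\eta_\beta^2+w_{\alpha\gamma}\eta_\gamma^2},\qquad \nu\in\{\alpha,\beta,\gamma\}. \tag{5.1}$$

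Let $\Sigma=\operatorname{diag}(1,-1,1,-1)$. The iteration commutes with the map $R(\xi,K)=(\frac12\Sigma\xi,\Sigma K\Sigma)$.

In the limit $J=\infty$, only the entries $K_{\alpha\gamma}$ change, and they are determined by $K_+\eta=0$. Take

$$\xi_*=\begin{pmatrix}1\\1\\1\\1\end{pmatrix},\qquad K_*=\begin{pmatrix}0&0&1&-\frac13\\0&0&-1&\frac13\\-3&1&0&0\\3&-1&0&0\end{pmatrix}.$$

Then $\eta=(1,-3,1,-3)^T$, and the limiting step gives $(2\Sigma\xi_*,\Sigma K_*\Sigma)$. So the limiting step followed by $R$ is a map $\Phi$ on $R^{16}$ that fixes $(\xi_*,K_*)$ and is smooth near this point.

Near the fixed point, (5.1) differs from its limit by $O(g^24^{-J})$. Apply Lemma 2.3 with

$$\rho=Cg2^{-J},\qquad T=\lfloor(c_\Phi/\rho)^{1/16}\rfloor. \tag{5.2}$$

It gives an orbit of (5.1) with

$$\xi_k=2^k\Sigma^k(\xi_*+O(\rho)),\qquad K_k=\Sigma^k(K_*+O(\rho))\Sigma^k,\qquad 0\le k\le T. \tag{5.3}$$

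*Step 2. Exact simulation of the weights.* Introduce disjoint blocks $B(\alpha,j,\pm)$ of $m$ indices each, for $1\le\alpha\le4$ and $0\le j\le2J$. Order them first by $\alpha$ and then by $j$. We call these indices *main*, and we call $j$ their *level*. Put $z_j=2^{\min(j,\,2J-j)}$. For $\xi\in R^4$, let $\hat\xi$ be the vector equal to $z_j\xi_\alpha$ on $B(\alpha,j,\pm)$.

Define the pattern and a matrix $\hat K$ as follows, for $i\in B(\alpha,j,\pm)$.

* *Inner rows*, $0<j<2J$. Let $S_i=\{i\}\cup B(\alpha,j-1,\pm)\cup B(\alpha,j+1,\mp)$. The entries on these three sets are $0$, $-z_j/(mz_{j-1})$ and $z_j/(mz_{j+1})$.
* *End rows*, $j\in\{0,2J\}$. Let $S_i=\{i\}\cup B(\beta,l,+)\cup B(\gamma,J,+)$. The entries on these three sets are $K_{\alpha\alpha}$, $K_{\alpha\beta}/(mg)$ and $K_{\alpha\gamma}/(m2^J)$.

The inner rows of $I+\hat K_L$ and of $I-\hat K_U$ annihilate every $\hat\xi$. Hence these rows satisfy the step equation for $x=\hat\xi$, $s=\hat\eta$, and they are not updated.

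For an end row $i$, the ordering of the blocks gives $(\hat K_L\hat\xi)_i=(K_L\xi)_\alpha$ and $(\hat K_U\hat\xi)_i=(K_U\xi)_\alpha$ for every $\xi$. For $s=\hat\eta$, the number $\|v(i)\|^2$ is the denominator in (5.1). Substitution in (2.1) now shows that

$$(\hat\xi_k,\hat K_k)\to(\hat\xi_{k+1},\hat K_{k+1})$$

is a formal step. Its pivots are $1$ or $1+O(\rho)$, so it is a step of the algorithm.

*Step 3. An accurate predecessor.* We add auxiliary indices, all placed before the main ones.

* For each inner index $i$, add $i'<i''<i'''$. Adjoin $i',i''$ to $S_i$, and set $S_{i''}=\{i'',i'''\}$.
* For each end index $i$, add one index $i'''$, and adjoin it to $S_i$.

All rows $i'$ and $i'''$ have only their diagonal position.

We shall apply Lemma 2.2 to a state $(x,E)$ whose main part is $(\hat\xi_0,\hat K_0)$ and whose auxiliary rows of $E$ are zero. With $j$ the level of $i$, define the vector $s$ by

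$$s_i=\pm\frac1{z_j}\ \text{ on }B(\alpha,j,\pm),\qquad s_{i'}=s_{i''}=\frac g{z_j},\qquad s_{i'''}=\Lambda_j:=g^2\sqrt{z_jz_J}.$$

Put $x_{i'}=x_{i'''}=0$ and $\lambda_{i'}=\lambda_{i'''}=0$. We choose the remaining quantities so that $Es=0$ and (2.2) hold, and we write $E_0=E_-$.

*Inner rows $i$.* The main indices contribute at most $8/z_j$ in modulus to $(Es)_i$. So $(Es)_i=0$ holds with $E_{ii''}=0$ and a suitable $|E_{ii'}|\le8/g$. We have $(Hx)_i=0$ and

$$D_i=\|v(i)\|^2\mp m(\xi_0)_\alpha-\frac g{z_j}x_{i''},\qquad \|v(i)\|^2\le\frac{11m}{z_j^2}.$$

Choose $x_{i''}$ so that $D_i=0$. Since $|(\xi_0)_\alpha|\le2$ and $z_j\ge2$, this gives $|x_{i''}|\le5gz_j$.

Now (2.2) holds for every $\lambda_i$, and we take $\lambda_i=\pm z_j/m$. Then $\lambda_iv(i)$ cancels the entries of $E(i)$ on both neighbouring blocks exactly. The row $E_0(i)$ has only the diagonal entry $1/m$ and two auxiliary entries of size $O(1/g)$.

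*Rows $i''$.* Here $(Hx)_{i''}=x_{i''}$ and $D_{i''}=\|v(i'')\|^2\ge\Lambda_j^2$. Take $\lambda_{i''}=x_{i''}/D_{i''}$. Then $\|E_0(i'')\|\le|x_{i''}|/\Lambda_j\le5/g$. The diagonal entry has modulus at most $5g^2/\Lambda_j^2=O(2^{-J})$.

*End rows $i$.* Note that $\Lambda_0=\Lambda_{2J}=m2^{J/2}$. The condition $(Es)_i=0$ determines $E_{ii'''}=O(1/\Lambda_0)$. We have $(Hx)_i=O(1)$ and $D_i\ge\Lambda_0^2-4m\ge\Lambda_0^2/2$. So (2.2) determines $\lambda_i=O(\Lambda_0^{-2})$. The row $E_0(i)$ has a diagonal entry $O(\rho)$, one auxiliary entry $O(1/\Lambda_0)$, and $2m$ further entries $O(1/(mg))$.

Each main column of $E_0$ has nonzero off-diagonal entries only in end rows, and in at most $4m$ of them. Each auxiliary column has at most two nonzero entries. Thus, once $\rho\le1/g$, all absolute row and column sums of $E_0$ are at most $C_1/g$, where $C_1$ is an absolute constant. The same holds for its triangular parts, so

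$$\|H_0-I\|\le C_1/g,\qquad \|U_0-I\|\le C_1/g.$$

Let $g$ be the least power of two with $g\ge\max(2,C_1/\varepsilon)$. Then $U_0$ is nonsingular. By Lemma 2.2, the unrelaxed step from $(x^{(0)},E_0)$, where $x^{(0)}=x-s$, leads to $(x,E)$.

*Step 4. The later steps.* The auxiliary rows of $E$ are zero. So the next step makes all auxiliary components of the iterate zero, and they remain zero.

The nonzero entries of $E$ in auxiliary columns lie in columns $i'$ and $i'''$. From $x^{(1)}$ on, the iterates and the steps vanish in these positions. The component $s^{(1)}_{i''}$ enters only the vectors $v$ of the inner row $i$ and of row $i''$, and both rows have zero secant residual. The auxiliary indices therefore do not disturb Step 2. Hence the main part of $x^{(k+1)}$ is $\hat\xi_k$ for $0\le k\le T$.

Since $\|\hat\xi\|$ is a fixed multiple of $\|\xi\|$, assertion b) follows from (5.3). Summing geometric series over the levels gives

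$$\|x^{(0)}\|\le\|x\|+\|s\|\le Cg^2\sqrt m\,2^J,\qquad \|x^{(k)}\|\ge\sqrt m\,2^J\,2^{k-1}\quad(1\le k\le T).$$

As $g\le C/\varepsilon$, this proves c). Also $x^{(0)}\ne0$, because $x^{(1)}\ne0$.

The construction uses at most $32(2J+1)m$ indices, and $O(m)$ pattern positions in each row and column. Take the largest $J$ with $32(2J+1)m\le n$. Fill up the dimension with uncoupled indices on which $x^{(0)}$ and $E_0$ vanish. For large $n$ we have $J\ge n/(128m)$, and (5.2) gives $T\ge\exp(c\varepsilon^2n)$.

It remains to check the safeguard. In the first step the inner pivots increase from $1-1/m$ to $1$, and they are constant afterwards. All other pivots stay equal to $1+O(\rho)$. So every pivot ratio is at least $1-O(\rho)$. For fixed $\varepsilon$ and $\sigma$, the number $\rho$ is exponentially small in $n$, while $1-\sigma^{1/n}\sim n^{-1}\log(1/\sigma)$. This proves a) for large $n$. ∎

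The exponent in Theorem 5.1 has the right order. Its initial conditions imply $\|E_0\|_F^2\le2\varepsilon^2n$. Theorem 3.1 then allows at most $52\hat\theta^{-1}\exp(2\varepsilon^2n)$ slow steps, and for fixed $\sigma$ the factor $\hat\theta^{-1}$ grows only linearly in $n$.

The growth is caused by updating the factors. Suppose $\varepsilon\le1/9$. The simple Newton method, which keeps $H_0$ and $U_0$ fixed, multiplies the error norm by at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$ in every step. Broyden's method started from $B_0=H_0^{-1}U_0$ never increases $\|B_k-I\|$, so it multiplies the error norm by at most $2\varepsilon/(1-3\varepsilon)\le3\varepsilon$. From the same data the factorization update algorithm also converges, but only after its residual has grown by a factor that is doubly exponential in $n$.

## References

[1] Bai Zhong-zhi and Wang De-ren, On the convergence of the factorization update algorithm, *J. Comput. Math.*, **11** (1993), 236–249.

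[2] G.W. Johnson and N.H. Austria, A quasi-Newton method employing direct secant updates of matrix factorizations, *SIAM J. Numer. Anal.*, **20** (1983), 315–325.

[3] D.M. Gay, Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.*, **16** (1979), 623–630.

[4] J.J. Moré and J.A. Trangenstein, On the global convergence of Broyden's method, *Math. Comp.*, **30** (1976), 523–540.

[5] E. Marwil, Convergence results for Schubert's method for solving sparse nonlinear equations, *SIAM J. Numer. Anal.*, **16** (1979), 588–604.

[6] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Programming*, **34** (1986), 34–47.

[7] A. Rodomanov and Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.*, **188** (2021), 744–769.

[8] D. Lin, H. Ye and Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974, 2021.

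[9] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[10] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[11] D. Li, X. Jiang and M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.
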